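# When Is Periodic Pulse-and-Glide Driving Globally Optimal? An Interlacing Test

Claude

*Autonomous unpublished manuscript*

This paper determines when the search for the best driving strategy can be confined to steady and periodic ones. The vehicle model is linear, single-input and of any order. It has one integrator, otherwise stable modes, and a quadratic state cost that penalizes the integrator. The powertrain may have a nonlinear power map and a nonconvex fuel map. Its drivability cost is convex, even and at least quadratic in the rate, which covers jerk penalties and hard rate limits. We show that (i) if the poles and zeros of one rational function of the vehicle model interlace, then for every such powertrain either steady driving or a time-symmetric cycle is optimal among all strategies, (ii) if they do not interlace, then there is a rate-limited powertrain for which no steady or periodic strategy is optimal, and (iii) for linearized car following, interlacing means that the effective time headway is at least the engine lag and at most the vehicle's longer speed time constant.

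Topics / Optimal Periodic Control, Powertrain Control

## 1. INTRODUCTION

This paper gives a necessary and sufficient condition on a linear vehicle model under which steady driving or periodic pulse-and-glide (PnG) is globally optimal for every powertrain in a broad class. In PnG, the engine alternates between an efficient high-power point and a low-power point. This can save fuel because the fuel rate is a nonconvex function of power.

The literature explains well why cycling can beat steady driving. Gilbert [2] established the benefit using relaxed and quasi-steady controls. Li and Peng [3] developed PnG for car following. The Π-test [4] detects profitable small oscillations. Whitehair, Denlinger and Fathy [1] added a jerk penalty, and read a critical penalty and a critical speed from the root locus of the linearized Pontryagin conditions.

It is harder to show that nothing beats the best cycle. With two states, as in [1], periodic optimization suffices under general conditions [5], [6]. A spacing error or an engine lag adds a state, and that planar theory no longer applies. Controllability still gives approximately optimal cycles [7]. Exact periodicity is known for related energies in materials science, under hypotheses such as a small gradient penalty [8], [9], an even local cost [10], or a two-valued input [11]. A general fuel map with a general jerk penalty satisfies none of these.

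Two questions therefore remain. First, which higher-order models have a steady or periodic global optimum regardless of the engine and the jerk penalty? Second, can periodicity really fail for the others? We answer both with one test on the function Π that appears in the Π-test.

The sufficiency proof shows that interlacing gives the damped vehicle a hidden time-reversible form. It then cuts and reflects trajectories, a device due to Müller [8] and Chen and Oshita [9] (see also [11]). The necessity proof constructs a powertrain that interleaves long and short pulses. It adapts the exchange argument of Aubry and Le Daeron [12], and the resulting patterns are balanced in the same way as Hubbard's [13].

Section 2 formulates the problem and states the theorem. Sections 3 and 4 prove sufficiency and necessity. Section 5 applies the result to car following and revisits the thresholds of [1].

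## 2. PROBLEM FORMULATION

### 2.1 Vehicle Model

Let $x$ be the deviation of the vehicle state from nominal, $w$ the scalar deviation of engine power, and $z$ the powertrain operating point:

$$\dot x=Ax+Bw,\qquad w=g(z),\qquad \dot z=u. \tag{1}$$

The matrix $A$ has a simple eigenvalue at zero, which represents position relative to a leader or a schedule. Its other eigenvalues have negative real parts.

A *powertrain* consists of a compact set $Z$ of operating points in a Euclidean space, a Lipschitz map $g:Z\to\mathbb R$, and a cost $\Lambda(z,u)\in(-\infty,\infty]$ such that:

- $\Lambda$ is lower semicontinuous, and is convex and even in $u$;
- $\Lambda(z,u)\ge c|u|^2-C$ for some $c,C>0$;
- $g(z)=0$ and $\Lambda(z,0)<\infty$ for some $z$.

The main example has scalar $z$, a fuel map $W$, a jerk penalty $R$ and a rate limit $U$:

$$\Lambda=W(z)+\tfrac12R\,(g'(z)u)^2\quad\text{if }|u|\le U,\qquad \Lambda=\infty\quad\text{otherwise}. \tag{2}$$

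A purely soft penalty, as in [1], corresponds to $g(z)=z$, $R>0$ and $U=\infty$.

### 2.2 Optimal Control Problem

A *strategy* is an initial state $x(0)$ together with a locally $H^1$ path $z:[0,\infty)\to Z$. For a positive semidefinite matrix $Q$, we minimize

$$J=\limsup_{t\to\infty}\frac1t\int_0^t\big(\Lambda(z,u)+x^TQx\big)\,ds .$$

Define

$$\Pi(\omega)=G(i\omega)^*Q\,G(i\omega),\qquad G(s)=(sI-A)^{-1}B .$$

We assume throughout that $a:=\lim_{\omega\to0}\omega^2\Pi(\omega)>0$.

There are then coordinates $x=(y,\xi)$ in which $\dot y=w$ and $\dot\xi=F\xi+bw$, with $F$ Hurwitz. The variable $y$ is the accumulated energy surplus. Write $x^TQx=ay^2+2yQ_1\xi+\xi^TQ_2\xi$, solve $F^TP+PF=-Q_2$, and put $f^T=b^TP-Q_1F^{-1}$. Differentiation gives

$$x^TQx=ay^2+2wf^T\xi+\frac{d}{dt}\Big(2yQ_1F^{-1}\xi-Q_1F^{-1}b\,y^2-\xi^TP\xi\Big).$$

Here $\xi$ is bounded and $y$ is Lipschitz. If $\int_0^ty^2=O(t)$, then $y(t)^2=O(t^{2/3})$ and the last term averages to zero. Otherwise $J=\infty$. Hence, with $k(t)=f^Te^{F|t|}b$ and its Fourier transform $\hat k$,

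$$J=\limsup_{t\to\infty}\frac1t\int_0^t\big(\Lambda+ay^2+w\,(k*w)\big)\,ds,\qquad \Pi(\omega)=\frac a{\omega^2}+\hat k(\omega). \tag{3}$$

Any bounded extension of $w$ to negative times may be used in (3).

The best steady strategy costs $J_{ss}=\min\{\Lambda(z,0):g(z)=0\}$. A *simple cycle* is a strategy of period $2\ell$ in which $z$ is even in time, $y$ is odd, and $y\ne0$ on $(0,\ell)$. It has one interval of energy surplus and one of deficit per period.

### 2.3 The Interlacing Test

We say that the model *interlaces* if, after cancellation of common factors,

$$\omega^2\Pi(\omega)=a\prod_{j=1}^n\frac{1+\omega^2/\beta_j^2}{1+\omega^2/\alpha_j^2},\qquad 0<\alpha_1<\beta_1<\dots<\alpha_n<\beta_n\le\infty, \tag{4}$$

where $n=0$ is allowed. Since $\Pi\ge0$, partial fractions in $\omega^2$ show that (4) is equivalent to

$$\Pi(\omega)=\frac a{\omega^2}-\sum_{j=1}^n\frac{\gamma_j}{\omega^2+\alpha_j^2},\qquad \alpha_j,\gamma_j>0. \tag{5}$$

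**Theorem 1.** *Under the assumptions of Sections 2.1 and 2.2, the following are equivalent.*

*(a) The model interlaces.*

*(b) For every powertrain, steady driving or a simple cycle minimizes $J$ over all strategies.*

*(c) For every powertrain, some periodic strategy, possibly steady, minimizes $J$ over all strategies.*

*If (a) fails, then for each $R\ge0$ statement (c) fails for a powertrain of the form (2) with $Z$ an interval, $g$ smooth, $W$ Lipschitz and $U<\infty$.*

Clearly (b) implies (c).

## 3. OPTIMALITY OF SIMPLE CYCLES

In this section, we assume (5) and prove (b). Let $\psi_j=(2\alpha_j)^{-1}e^{-\alpha_j|\cdot|}*w$. Then $k*w=-\sum\gamma_j\psi_j$ and $-\ddot\psi_j+\alpha_j^2\psi_j=w$. After an integration by parts with bounded boundary terms, $J$ is the upper long-run average of

$$L=\Lambda(z,\dot z)+ay^2+\sum_j\gamma_j\big(\dot\psi_j^2+\alpha_j^2\psi_j^2-2w\psi_j\big). \tag{6}$$

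We now let the $\psi_j$ be free variables. An *arc* is any $H^1$ triple $(z,y,\psi)$ on a compact interval with $z\in Z$ and $\dot y=w=g(z)$. Its time average is written $\langle\cdot\rangle$. A *lobe* is an arc on which $y$ vanishes exactly at the two ends. Put

$$J_\infty=\liminf_{\ell\to\infty}\ \inf\{\langle L\rangle:\text{arcs of length }\ell\}.$$

Every strategy has $J\ge J_\infty$. If $J_\infty=J_{ss}$, steady driving is optimal, so assume $J_\infty<J_{ss}$. Completing squares, and using convexity and evenness, gives

$$L\ge\Lambda(z,\dot z)-Cw^2\ge\Lambda(z,0)-Cw^2. \tag{7}$$

Thus $L$ is bounded below. Also, $L\ge J_{ss}$ almost everywhere on $\{y=0\}$, because $w=\dot y=0$ almost everywhere on that set.

**Lemma 1.** *Every lobe generates a simple cycle with $J\le\langle L\rangle$.*

*Proof.* Reflect $z$ and $\psi$ evenly, and $y$ oddly, about both ends of the lobe. The result is periodic, satisfies $\dot y=g(z)$, and has the same $\langle L\rangle$. Since $\gamma_j>0$, the average of (6) over periodic $\psi_j$ is least when $-\ddot\psi_j+\alpha_j^2\psi_j=w$. That least value is $J$. ∎

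**Lemma 2.** *There is $\delta>0$ such that $\langle L\rangle\ge J_\infty+\delta$ on every lobe shorter than $\delta$, and on every arc longer than $1/\delta$ on which $y$ does not change sign.*

*Proof.* Otherwise there is a sequence of such arcs, with lengths tending to $0$ or to $\infty$, and with $\limsup\langle L\rangle\le J_\infty$. By (7), $\langle|\dot z|^2\rangle$ is bounded. We claim that $\langle|w|\rangle\to0$.

On a short lobe, $w$ vanishes somewhere because $\int w=0$, and its oscillation tends to zero.

On a long arc, replacing $y$ by $y-\langle y\rangle$ gives another arc and lowers $\langle L\rangle$ by $a\langle y\rangle^2$. The definition of $J_\infty$ therefore forces $\langle|y|\rangle=|\langle y\rangle|\to0$. Comparing $w(t)$ with $(y(t+h)-y(t))/h$ gives, for each fixed $h>0$,

$$\langle|w|\rangle\le 2\langle|y|\rangle/h+Ch\langle|\dot z|\rangle+o(1).$$

This proves the claim.

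By compactness and lower semicontinuity, for each $\varepsilon>0$ there is $K$ such that $\Lambda(z,0)-Cg(z)^2\ge J_{ss}-\varepsilon-K|g(z)|$ on $Z$. Now (7) gives $\liminf\langle L\rangle\ge J_{ss}$, a contradiction. ∎

*Proof that (a) implies (b).* Decrease $\delta$ so that $\delta<\min(1,J_{ss}-J_\infty)$. Let $J_1$ be the infimum of $\langle L\rangle$ over arcs with length in $[\delta,1/\delta]$ and $y=0$ at both ends.

Any arc splits into the set $\{y=0\}$, countably many lobes, and at most two end pieces on which $y$ has one sign. Each end piece either has length at most $1/\delta$ or is covered by Lemma 2. Hence $J_\infty\ge\min(J_\infty+\delta,J_1)$, and so $J_1\le J_\infty$.

A minimizing sequence for $J_1$ is bounded in $H^1$. Along a subsequence, the lengths converge, and the arcs converge uniformly and weakly in $H^1$. An integrand that is lower semicontinuous, bounded below and convex in the derivatives has a lower semicontinuous integral under this convergence [14]. Applying this on slightly shortened intervals shows that $J_1$ is attained.

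The minimizer has $\langle L\rangle\le J_\infty<J_{ss}$, so one of its lobes has $\langle L\rangle\le J_\infty$. By Lemma 1, that lobe generates an optimal simple cycle. ∎

## 4. LOSS OF PERIODICITY WITHOUT INTERLACING

In this section, we assume that (5) fails and fix $R\ge0$. We build powertrains indexed by $\theta\in[3/2,5/2]$, in which the fuel rate drops slightly for pulses longer than $\theta$. We then show that uncountably many of them have no periodic optimum.

### 4.1 Construction of the Powertrain

By (3), only $a$ and $k$ matter, so we may take $(F,b,f)$ to be a minimal realization of $k$. A minimal realization of a scalar transfer function admits an invertible symmetric $S$ with $SF=F^TS$ and $Sb=f$ [15].

If $S$ were negative definite, $F$ would be self-adjoint in the inner product $-S$. Then $k(t)=b^TSe^{F|t|}b$ would be a negative combination of decaying real exponentials, which is (5). Hence there is a vector $v$ with

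$$v^TSv>0. \tag{8}$$

Choose $\nu>0$ with $\|e^{Ft}\|\le Ce^{-\nu t}$ for $t\ge0$. Put $\sigma=\|F\|+1$ and fix $d\ge\max(4,60\sigma/\nu)$. Let $T$ be large and $\mu=T^{-2}$. The constants $c,C>0$ below do not depend on $T$, $\theta$, the strategy, or the small number $\delta$ of Lemma 3.

Set $U=1/T$, measure time and $y$ in units of $T$, and divide all costs by $aT^2$. The problem becomes $\dot y=g(z)$, $|u|\le1$, with running cost

$$y^2+W(z)+\tfrac12\bar R\,g'(z)^2u^2+\frac\mu a\,w\,(k_T*w),$$

where $k_T(t)=Tk(Tt)$ and $\bar R=R\mu^2/a$.

**Power map.** Let $Z=[-1,d+2]$. Call $[-1,0]$ the *glide zone*, $(0,d)$ the *ramp*, and $[d,d+2]$ the *pulse zone*. Fix a smooth $g_0$ that equals $-1$ for $z\le1$, has $g_0'>0$ on $(1,d-1)$, and satisfies $g_0(d-z)=-g_0(z)$.

By controllability and stability, the constant $1$ and the entries of $e^{Ft}b$ are linearly independent on $(0,1)$. So there is a linear map $\zeta\mapsto\chi_\zeta\in C_c^\infty(0,1)$ with $\int\chi_\zeta=0$ and $\int e^{Ft}b\,\chi_\zeta(t)\,dt=\zeta$. Define $g$ by $g(0)=-1$ and

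$$g'(z)=g_0'(z)+T\chi_\zeta(Tz)+T\chi_\zeta(T(d-z)),$$

and choose $\zeta$ so that

$$\int_0^de^{FTz}b\,g'(z)\,dz=e^{-\sigma T}e^{-FT}v. \tag{9}$$

The left side equals $(I+O(e^{-\nu T}))\zeta+O(e^{-\nu T})$, and the right side is $O(e^{-T})$. Thus $\zeta$ exists and is exponentially small, and $g\to g_0$ in $C^1$. The map $g$ has the same symmetry and sign as $g_0$, and equals $g_0$ in both zones.

**Fuel map.** On $[0,d]$, put $Y(z)=1-\int_0^zg$ and $p(z)=2\int_0^zY$. Then $Y\ge1$ and $Y(0)=Y(d)=1$. Extend $p$ by constants to the zones.

Let $V=0$ on the ramp. In each zone, let $V$ be the piecewise linear function of the depth into that zone with the following values, and zero at greater depths.

| Zone | Depths | Values of $V$ |
|---|---|---|
| Glide | $0,\ \mu^2$ | $2,\ 0$ |
| Pulse | $0,\ \mu^2,\ \theta/2-\mu^2,\ \theta/2+\mu^2$ | $2,\ \mu,\ \mu,\ 0$ |

Define

$$W=-pg-\frac\mu a\hat k(0)g^2+\begin{cases}Y^2+\frac23g_0'-\frac12\bar Rg'^2&\text{on the ramp},\\ V-1&\text{in the zones}.\end{cases}$$

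The two formulas agree at $z=0$ and $z=d$, so $W$ is Lipschitz.

**Cost of a period.** Add the derivative of $y\,p(z)$ to the running cost. The cost of one period of a periodic strategy becomes $\int(\Xi+V)+N$, where

$$\Xi=\begin{cases}y^2+Y^2+2yYu+\frac23g_0'-\frac12\bar Rg'^2(1-u^2)&\text{on the ramp},\\ y^2-1&\text{in the zones},\end{cases}$$

$$N=\frac\mu a\int w\,\big(k_T*w-\hat k(0)w\big).$$

The term $N$ is insensitive to small *edits* of a periodic signal with $|w|\le2$. An edit of size $\Delta$ either changes $w$ by $\Delta$ in $L^1$, or inserts or deletes an interval of length $\Delta$, in each period. It changes $N$ by at most $C\mu\Delta$. Indeed, pairs of times that meet the edited set are controlled by $\|k_T\|_1=\|k\|_1$. Pairs that straddle an insertion or deletion contribute at most $C\mu\Delta\int_0^\infty tT^2e^{-\nu Tt}dt\le C\mu\Delta$.

Next, let $\eta(y)=\int_0^y(1-s^2)_+ds$ and $\Xi_+=\Xi+\frac d{dt}\big(g_0(z)\eta(y)\big)$. The integrals of $\Xi$ and $\Xi_+$ agree over a period, and between any two zeros of $y$. For $y\le0$ and large $T$,

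$$\Xi_+=(y^2-1)_+\ \text{ in the zones},\qquad \Xi_+\ge\tfrac12(y+Y)^2+\tfrac1{20}(1-u)\ \text{ on the ramp}. \tag{10}$$

To check the ramp bound, use $|\eta|\le2/3$ and $gg_0\ge0$ to get $\Xi_+\ge(y+Y)^2+(2|y|Y-C\bar R)(1-u)$. Then treat $|y|\ge1/2$ and $|y|<1/2$ separately.

Time reversal, which changes the signs of $y$ and $u$, gives the corresponding bound for $y\ge0$. In particular, $\Xi_+\ge0$.

### 4.2 Reduction to a Sequence of Amplitudes

From now on, a lobe is the part of a strategy between consecutive zeros of $y$. The *clean negative lobe* of amplitude $r>0$ spends time $r$ in the glide zone, crosses the ramp with $u=1$, and spends time $r$ in the pulse zone. The clean positive lobe is its time reversal. For either one,

$$\int\Xi=h(r):=2\Big(\frac{r^3}3-r\Big)+d(r-1)^2+\frac43 .$$

Note that $h(1)=h'(1)=0$ and $h''(r)=4r+2d$.

Since $V$ is nonincreasing in depth, a zone visit of duration $\tau$ has

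$$\int V\ge D(\tau):=2\int_0^{\tau/2}V(\text{depth }s)\,ds .$$

Equality holds if $z$ moves in and out at full rate, waiting at the far end if necessary. For each zone, $D$ is concave, nondecreasing and at most $C\mu$, and $D(0)=0$. Hence several visits of total duration $\tau$ also cost at least $D(\tau)$.

A *clean strategy* consists of clean lobes of alternating sign and amplitudes $r_i$. Its zone visits last $\tau_i=r_i+r_{i+1}$, and we require them to cost exactly $D(\tau_i)$.

Let $\lambda(\theta)$ be the infimum of the average cost over periodic strategies. Call a periodic strategy *best* if it attains this value. The function $\lambda$ is continuous, because $W$ is continuous in $\theta$ in the supremum norm. Also $|\lambda|\le C\mu$, by $\Xi_+\ge0$ and the clean strategy $r_i\equiv1$. The *excess*

$$E=\text{cost of one period}-\lambda\times\text{period}$$

is nonnegative, and vanishes exactly for best strategies.

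**Lemma 3.** *Fix a sufficiently small $\delta>0$, and then take $T$ large. If a best strategy exists, then there is a clean best strategy with $|r_i-1|\le\delta$ for all $i$.*

*Proof. Step 1: cheap lobes are nearly clean.* Call a negative lobe on $[0,\ell]$ *good* if $\ell\le d+3$ and there are times $t_0<t_1$ such that:

- $z(t_0)=0$, $z(t_1)=d$, and between these times $z$ is on the ramp with $|y+Y|\le\delta$;
- $z\le\delta$ on $[0,t_0]$, $z\ge d-\delta$ on $[t_1,\ell]$, and $|y|\le1+\delta$ on both intervals.

Good positive lobes are defined by time reversal. We claim that there is $c_\delta\in(0,1/2)$ such that, for large $T$, every lobe that is not good has $\int\Xi\ge c_\delta\ell$.

Suppose instead that $T\to\infty$ along negative lobes that are not good and have $\langle\Xi_+\rangle\to0$. Their lengths stay away from zero by (10), since $z=d/2$ where $y$ is least. If $\ell\ge d+3$, select a window of length $d+3$ on which $\int\Xi_+\to0$. Otherwise use the whole lobe as the window.

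By (10) and the Lipschitz bounds, $(z,y)$ converges uniformly on the windows along a subsequence. Again by (10), the limit has $u=1$ and $y=-Y$ on the ramp, and $-1\le y\le0$ in the zones. It therefore consists of at most a glide, a forward crossing and a pulse, in that order. In the zones $|\dot y|=1$, so the total length is at most $d+2$.

The windows are thus whole lobes. Since $y$ vanishes at both ends, the limit is a clean lobe of amplitude $1$. The integral of $1-u$ over ramp times tends to zero, so the approximating lobes do enter both zones. For the same reason, their last glide time $t_0$ and first pulse time $t_1$ tend to $1$ and $1+d$. They are therefore eventually good, a contradiction.

*Step 2: cleaning a good lobe.* For a good negative lobe, let $r=-y(t_0)$, so that $|r-1|\le\delta$. Let $d+\Delta$ be its total time on the ramp. We claim that

$$\int\Xi\ge h(r)+\Delta/2. \tag{11}$$

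Write $\Delta=\Delta_0+\Delta_1+\Delta_2$. Here $\Delta_0$ and $\Delta_2$ are the ramp times before $t_0$ and after $t_1$, and $\Delta_1=\int_{t_0}^{t_1}(1-u)$.

On $[t_0,t_1]$, the derivative of $y+Y$ is $g\,(1-u)$. Hence $y+Y=1-r+O(\Delta_1)$, and both $y+Y$ and $1-r$ have size at most $\delta$. Moreover, $2|y|Y\ge2-2\delta$ and $\int g_0'\ge\int g_0'u=2$. Therefore

$$\int_{t_0}^{t_1}\Xi\ge d(r-1)^2+\tfrac43+(2-C\delta)\Delta_1 .$$

On $[0,t_0]$, the difference $\Xi-(1-y^2)\dot y$ vanishes in the glide zone. On the ramp it equals $2-2|y|u+O(\delta)$, which is at least $1-u-C\delta$. The integral of $u$ over these ramp times is nonpositive, because $z(t_0)=0$. Therefore

$$\int_0^{t_0}\Xi\ge r^3/3-r+(1-C\delta)\Delta_0 .$$

The same bound holds on $[t_1,\ell]$, with $\Delta_2$ in place of $\Delta_0$ and $-y(t_1)=r+O(\Delta_1)$ in place of $r$. The derivative of $r^3/3-r$ is $O(\delta)$ in this range, so adding the three bounds proves (11).

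The lobe spends time $r+O(\Delta)$ in each zone, and $|z(t)-(t-t_0)|\le\Delta$ on $[t_0,t_1]$. Edits of total size $O(\Delta)$ thus turn its signal $w$ into that of the clean lobe.

*Step 3: cleaning the strategy.* A best strategy has $\langle y\rangle=0$, since $y$ may be shifted by a constant. So $y$ has zeros. Almost everywhere on $\{y=0\}$ we have $z=d/2$ and $\Xi_+\ge1/2$. There must be a good lobe, since otherwise the average cost is at least $c_\delta-C\mu>\lambda$.

Each gap between consecutive good lobes, of length $\Gamma\ge0$, has $\int\Xi\ge c_\delta\Gamma$. Replace the good lobes by clean ones and delete the gaps. Where two neighbors have the same sign, insert a clean lobe of amplitude $1$ and the opposite sign. This happens only if $\Gamma\ge d-2\delta\ge1$.

At a gap with $\Gamma\ge1$, the new zone visits cost at most $C\mu\le C\mu\Gamma$. At a gap with $\Gamma<1$, let $\tau$ be the duration of the new visit. The original strategy spent time $\tau+O(\Delta+\Delta'+\Gamma)$ in that zone between the two crossings, where $\Delta$ and $\Delta'$ belong to the two neighbors. By concavity of $D$, it paid at least $D(\tau)-C\mu(\Delta+\Delta'+\Gamma)$ there.

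Finally, $N$ and $\lambda\times\text{period}$ change by at most $C\mu(\sum\Delta+\sum\Gamma)$. The excess therefore decreases by at least

$$(\tfrac12-C\mu)\sum\Delta+(c_\delta-C\mu)\sum\Gamma\ \ge\ 0 .\qquad ∎$$

We now compute the excess of a clean strategy. Let $K(t)=T^{-1}f^TF^{-2}e^{FT|t|}b$. Its distributional second derivative is $k_T$ minus a point mass $\hat k(0)$ at the origin. Hence

$$N=-\frac\mu a\int\dot w\,(K*\dot w).$$

The signal $\dot w$ consists of copies of $g'$ with alternating signs. Crossings $i<j$ are separated by the time

$$t_{ij}=(j-i-1)d+\tau_i+\dots+\tau_{j-1}.$$

By (9), the symmetry of $g'$, and the identities $SF=F^TS$ and $Sb=f$, this pair contributes $(-1)^{j-i-1}\varphi(t_{ij})$ to $N$, where

$$\varphi(t)=\frac{2\mu}{aT}\,e^{-2\sigma T}\,v^TSF^{-2}e^{FT(t-2)}v .$$

Number the lobes so that $\tau_i$ is a pulse for even $i$. For amplitudes near $1$, the cost of a glide visit is constant, and we write $D$ for the pulse cost only. With $i$ running over one period,

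$$E=\sum_i\big(h(r_i)-2\lambda r_i+\text{const}\big)+\sum_{i\text{ even}}D(\tau_i)+\sum_i\sum_{j>i}(-1)^{j-i-1}\varphi(t_{ij}). \tag{12}$$

Below, a *clean best strategy* always has $|r_i-1|\le\delta$. For such a strategy, stationarity and the edit bound give $h'(r_i)=O(\mu)$. Hence $r_i=1+O(T^{-2})$.

Put $\kappa=\varphi''(2)$. By (8), $e^{-3\sigma T}\le\kappa\le e^{-\sigma T}$ for large $T$. Throughout the box $|r_i-1|\le T^{-3/2}$,

$$\varphi''(\tau_i)=(1+o(1))\kappa,\qquad |\varphi^{(l)}(t_{ij})|\le\kappa^{10(j-i)}\quad(j-i\ge2,\ l=0,1,2). \tag{13}$$

The second bound follows from $t_{ij}-2\ge(j-i-1)d$ and $\nu d\ge60\sigma$.

### 4.3 The Order of Long and Short Pulses

When $|\tau-\theta|<2\mu^2$, we have $D''(\tau)=-1/(4\mu)$. A pulse in this range would make $\partial^2E/\partial r_i^2$ negative. Every pulse of a clean best strategy is therefore of one of two types:

- *long* ($s=1$), with $\tau\ge\theta+2\mu^2$;
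- *short* ($s=0$), with $\tau\le\theta-2\mu^2$.

By concavity, there is a constant $D_0$ such that $D(\tau)\le D_0+\mu(1-s)(\tau-\theta)$ for both values of $s$. Equality holds when $s$ is the type of the pulse.

Let $\bar E(r,s)$ be (12) with $D$ replaced by these affine functions. Then $\bar E\ge0$ for all periodic pairs $(r,s)$ with $r$ in the box, and $\bar E=0$ for clean best strategies.

Consider two clean best strategies $(r,s)$ and $(r',s')$ for the same $\theta$, extended to all integer indices. They may be shifts of each other. Put $e_i=(-1)^i(r_i-r_i')$. Subtracting their stationarity equations gives

$$H_ie_i-\kappa_{i-1}e_{i-1}-\kappa_ie_{i+1}+\varepsilon_i=(-1)^i\mu\,(s_{[i]}-s'_{[i]}), \tag{14}$$

where $[i]$ denotes the pulse adjacent to lobe $i$. Here $H_i=h''(1)+o(1)$, $\kappa_i=(1+o(1))\kappa$, and by (13),

$$|\varepsilon_i|\le C\sum_{n\ge2}n^2\kappa^{10n}\max_{|j-i|\le n}|e_j|. \tag{15}$$

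This system is diagonally dominant. Thus $\sup|e_i|\le C\mu$, and $s=s'$ implies $r=r'$.

**Lemma 4.** *For large $T$, the nonzero entries of $s-s'$ alternate in sign.*

*Proof.* Suppose not. After relabeling, $s-s'$ equals $1$ at the pulses $\tau_0$ and $\tau_{2l}$, where $l\ge1$, and equals $0$ at all pulses between them. The right side of (14) then vanishes for $2\le i\le2l-1$. Also, both $-e_1$ and $e_{2l}$ equal $(1+o(1))\mu/h''(1)$. Choose $m\in[1,2l-1]$ with $e_me_{m+1}\le0$.

*Step 1: distant terms are negligible at $m$.* Let $\hat e_i=\max(|e_i|,|e_{i+1}|)$. Let $q\in[1,2l-1]$ maximize $\hat e_q\kappa^{2|q-m|}$. Then $\hat e_q>0$, and

$$\hat e_j\le C\,\hat e_q\,\kappa^{-2|j-q|}\quad\text{for all integers }j. \tag{16}$$

For $j\in[1,2l-1]$ this follows from maximality. For other $j$ it follows from $\hat e_j\le C\mu\le C\min(\hat e_1,\hat e_{2l-1})$. By (15), $|\varepsilon_q|+|\varepsilon_{q+1}|\le C\kappa^{10}\hat e_q$.

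If $q<m$, maximality gives $\hat e_{q+1}\le\kappa^2\hat e_q$, and so $|e_q|=\hat e_q$. Equation (14) at $i=q+1$ then gives $\kappa\hat e_q\le C\kappa^2\hat e_q$, which is impossible. If $q>m$, equation (14) at $i=q$ gives the same contradiction. Hence (16) holds with $q=m$.

*Step 2: splicing.* Let $n_0$ be a large common multiple of the two periods, counted in lobes. Form a periodic sequence from lobes $m+1,\dots,m+n_0$ of the first strategy, followed by the same lobes of the second. Keep all pulse types. If a cut falls inside a pulse, its type is the same in both strategies.

Both original blocks have $\bar E=0$, and all terms of $\bar E$ other than the $\varphi$ terms are sums over single lobes. So only pairs of crossings that straddle a cut contribute to the new $\bar E$.

For $i\le m<j$, split $t_{ij}=t_-+t_+$ into the contributions from the two sides of the cut. At the two junctions together, this pair contributes $(-1)^{j-i-1}$ times

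$$\varphi(t_-+t_+')+\varphi(t_-'+t_+)-\varphi(t_-+t_+)-\varphi(t_-'+t_+')=-\varphi''(\tilde t)\,(t_--t_-')(t_+-t_+'),$$

for an intermediate value $\tilde t$. Pairs that straddle more than one junction add an error that vanishes as $n_0\to\infty$.

The pair $(m,m+1)$ contributes $\varphi''(\tilde t)\,e_me_{m+1}\le0$. By (13) and (16), the other pairs contribute at most $C\sum_{n\ge2}n^3\kappa^{6n}\hat e_m^2$. For large $n_0$, the spliced sequence therefore has

$$\bar E\le C\kappa^{12}\hat e_m^2 .$$

*Step 3: adjusting one amplitude.* Each original strategy was stationary. After splicing, the derivatives of $\bar E$ with respect to the two amplitudes next to a junction have magnitudes $(1+o(1))\kappa|e_{m+1}|$ and $(1+o(1))\kappa|e_m|$, up to errors $O(\kappa^{10}\hat e_m)$. One of them is at least $\kappa\hat e_m/2$.

Second derivatives of $\bar E$ are bounded on the box. Changing that amplitude by $O(\kappa\hat e_m)$ stays in the box and lowers $\bar E$ by at least $c\kappa^2\hat e_m^2$. This makes $\bar E$ negative, a contradiction. ∎

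### 4.4 Completion of the Proof

Fix $\theta$ and apply Lemma 4 to all shifts. Any two equally long blocks of pulses, taken from clean best strategies, contain numbers of long pulses that differ by at most one. All these strategies therefore have the same rational fraction $j/l$ of long pulses.

In one such strategy, the counts in blocks of $l$ pulses differ by at most one and average to the integer $j$. So they all equal $j$, and $s$ has period $l$. By (14), $r$ has period $2l$.

For each rational $\varrho\in[0,1]$, let $\Theta_\varrho$ be the set of $\theta$ that have a clean best strategy with fraction $\varrho$. These sets are disjoint. Each is closed: the period is fixed by $\varrho$, the amplitudes lie in a compact set, $E$ is continuous in $(r,\theta)$, and the two pulse types are defined by closed conditions.

Every pulse lasts $2+O(\mu)$. Hence the endpoint $\theta=3/2$ can belong only to $\Theta_1$, and $\theta=5/2$ only to $\Theta_0$.

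Sierpiński's theorem [16] states that a compact interval cannot be partitioned into countably many closed sets of which at least two are nonempty. Suppose only countably many $\theta$ lay outside all the $\Theta_\varrho$. Adding them as singletons would give such a partition of $[3/2,5/2]$, so there are uncountably many.

By Lemma 3, for each of these $\theta$ no periodic strategy is optimal, even among periodic strategies. Undoing the scaling gives a powertrain of the form (2). This completes the proof of Theorem 1. ∎

## 5. APPLICATION TO CAR FOLLOWING

### 5.1 The Headway Condition

Consider a vehicle of mass $M$ that follows a leader at constant speed $\bar v$. Let $x_1$ be the spacing error for a time headway $t_h$, $x_2$ the speed deviation, and $x_3$ the deviation of delivered power. The linearized model is

$$\dot x_1=-x_2-t_h\dot x_2,\qquad \dot x_2=-\frac{x_2}{t_v}+\frac{x_3}{M\bar v},\qquad t_e\dot x_3=w-x_3 .$$

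Here $t_v=M\bar v/P_r'(\bar v)$, where $P_r$ is the road-load power. The engine lag satisfies $0\le t_e<t_v$. For the state cost $q_1x_1^2+q_2x_2^2$, with $q_1>0$ and $q_2\ge0$,

$$\omega^2\Pi(\omega)=a\,\frac{1+t_H^2\omega^2}{(1+t_v^2\omega^2)(1+t_e^2\omega^2)},\qquad t_H=\sqrt{t_h^2+q_2/q_1}.$$

We call $t_H$ the effective headway. Comparison with (4) gives the following.

**Corollary 1.** *In this model, steady or periodic driving is optimal for every powertrain if and only if $t_e\le t_H\le t_v$.*

For the vehicle of [1] at 25 m/s, with air density 1.2 kg/m³, $t_v\approx45$ s. Ordinary following, with a lag below one second and an effective headway of a few seconds, passes the test. This is so although the problem has four states, counting $z$. Very loose schedule keeping, with $q_1/q_2$ small, fails the test. So does any model in which a resonance survives as a non-real pole of $\Pi$ in the variable $\omega^2$.

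### 5.2 Critical Penalty and Critical Speed

**Corollary 2.** *Suppose the model interlaces. Let $g(z)=z$ on an interval $Z$ containing $0$, and let $\Lambda=W(z)+Ru^2/2$ with $W\in C^2$ and $R>0$. There is $R^*\in[0,\infty)$ such that:*

- *for $R<R^*$, a simple cycle is globally optimal and strictly beats steady driving;*
- *for $R\ge R^*$, steady driving is globally optimal.*

*Moreover, $R^*>0$ if and only if $W(0)$ lies strictly above the convex envelope of $W$ on $Z$.*

*Proof.* The cost of a fixed periodic strategy is continuous and nondecreasing in $R$. The values of $R$ at which some periodic strategy beats steady driving therefore form an interval $(0,R^*)$, possibly empty. Theorem 1 gives both optimality claims.

Choose $C$ with $W(w)\ge W(0)+W'(0)w-Cw^2$. A periodic strategy has $\langle w\rangle=0$. If $w_n$ are the Fourier coefficients of $w$, then

$$J-W(0)\ge\sum_{n\ne0}\big(\Pi(\omega_n)+\tfrac12R\omega_n^2-C\big)|w_n|^2 .$$

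Since $a>0$, every term is nonnegative for large $R$. So $R^*<\infty$.

If $W(0)$ lies on the envelope, Jensen's inequality gives $R^*=0$. Otherwise, choose a smooth periodic $w$ with zero mean and $\langle W(w)\rangle<W(0)$. Speeding it up makes the state cost arbitrarily small. It then beats steady driving for small $R$. ∎

The envelope criterion is Gilbert's relaxed steady-state argument [2]. The fuel curve of [1] is $\beta_0P+\frac\gamma2P(P-P_0)^2$. On a power range containing $[0,P_0]$, it lies above its envelope exactly for $0<P<P_0=30$ kW. In the present model, the global critical speed is therefore about 39.5 m/s. The value of 33.8 m/s found in [1] corresponds to the inflection point $2P_0/3$, beyond which only small oscillations stop paying.

## 6. CONCLUSIONS

This paper characterizes the single-input linear models with one penalized integrator and otherwise stable modes for which periodic optimization suffices for every powertrain of Section 2.1.

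First, when the poles and zeros of $\omega^2\Pi(\omega)$ interlace, steady driving or a simple cycle is globally optimal. This holds in any dimension, with no smallness assumption on the jerk penalty or on the nonconvexity of the fuel map. Second, when they do not interlace, some powertrain has no periodic optimum at all.

The powertrains in the second result are specially constructed and use a hard rate limit, so a particular engine may still have a periodic optimum when the test fails. Whether interlacing remains necessary for $g(z)=z$ with a purely quadratic jerk penalty is not settled here.
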